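# Network Optimization Under Noisy Random Quantization: Linear Convergence and the Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ anonymous nodes that minimize a sum of convex $L$-Lipschitz functions over a compact convex set of diameter $D$ in $\mathbb R^d$. In each round a node broadcasts one randomly quantized bit and hears only a noisy weighted average of the bits around it. The weights are doubly stochastic, have mixing time $t$, and may change adversarially. The noise is sub-Gaussian with level $\sigma\ge1$. Two-time-scale methods tolerate such a channel, but their known rates are polynomial.

Assume that the nodes know the problem parameters, share a clock and public coins, and compute freely. We give a method that converges linearly, with exponent $1/(\mathrm{poly}(d)\,n\sigma^2t^2)$, without smoothness or strong convexity. For fixed $d$ and $\varepsilon\le cLD\sqrt n/\ln^2n$, we show that the worst-case number of rounds needed to reach accuracy $\varepsilon$ with probability $9/10$ is
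$$\Theta\big(n\sigma^2t^2\ln(1+L^2D^2/\varepsilon^2)\big).$$
The lower bound covers all algorithms. We obtain an analogous law for strongly convex functions. For smooth problems with bounded condition number and inactive constraints, the optimal exponent is $\Theta(1/(dn\sigma^2t^2))$ in every dimension.

## 1 Introduction

This paper concerns the minimization of a sum of functions, each held by one node of a network. We are interested in networks whose links cannot be made reliable one at a time. A mobile sensor, for example, may hear a superposition of nearby transmissions without knowing who sent them, and it may have different neighbors in the next round.

Doan, Maguluri and Romberg [1] proposed a method that suits such links. Each node broadcasts a randomly quantized copy of its estimate and gives what it hears a small weight, so that the noise averages out. On a fixed graph they proved rates $O(k^{-1/4}\ln k)$ for convex problems and $O(k^{-1/3}\ln k)$ for strongly convex ones. Their update needs only an unbiased estimate of a neighborhood average, and it stores nothing about individual links.

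The same damping underlies much of the work on noisy links [2, 3, 4]; see [5] for a recent account. For smooth strongly convex problems it gives a mean-square error of order $k^{-1/2}$ up to logarithms [6], also on time-varying graphs [7].

Faster convergence is known when the links offer more. Noiseless links allow a quantizer whose range shrinks [8, 9], and this gives exponentially fast averaging [8]. Noisy links between fixed, identified neighbors can be protected by codes [10, 11, 12]. One-bit computation in anonymous dynamic networks is studied in [13], without noise. When noise and anonymity are combined, spreading even one bit through a well-mixed population is slow [14, 15].

To our knowledge, no linear rate was known for optimization over links that are at once noisy, anonymous and time-varying. We ask for the best rate that this channel permits.

**Main Contributions.** Put $\tau=\sigma^2t^2$. In the model of Section 2 we prove three things.

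1. Every convex Lipschitz problem can be solved at the linear rate $\exp(-k/(\mathrm{poly}(d)\,n\tau))$.
2. For fixed $d$, we determine the worst-case number of rounds up to constant factors and an additive $O(\tau\ln^4n)$. After this initial period the best error is of order $LD\sqrt{n\tau/k}$ until $k\approx n\tau$. From then on it is $LD\exp(-\Theta(k/(n\tau)))$.
3. We prove the corresponding law for strongly convex problems. For smooth, well-conditioned problems with inactive constraints, the exponent is also tight in $d$.

Thus a polynomial phase is unavoidable, but it ends after about $n\tau$ rounds.

Our construction starts from the damped update of [1]. It also draws on zooming quantizers [8, 9], agreement by a common random threshold [16], modular coding of sums [17], tree codes [18], noisy search with backtracking [19], and optimization from membership oracles [20]. The lower bounds adapt the argument of [14] and the blanket decomposition of [21].

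### 1.1 Notation and Definition

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\mathcal P_{\mathcal X}$ for projection onto $\mathcal X$. A bar denotes an average over the nodes. For real $a$, $\{a\}$ is its fractional part and $|a|_{\mathbb Z}$ its distance to the integers. For an ellipsoid $E$, $\rho E$ is its dilation about its own center. The constants $c,C>0$ are absolute, $C_d$ depends only on $d$, and all may change from line to line.

**Random Quantization:** For $u\in[-1,1]$, $\mathcal Q(u)$ equals $1$ with probability $(1+u)/2$ and $-1$ otherwise, using a fresh private coin. This is the one-bit case of the quantizer in [1].

## 2 Problem Formulation

Let $n\ge2$, and let $\mathcal X\subset\mathbb R^d$ be compact and convex with diameter $D>0$. Node $i$ holds a convex $L$-Lipschitz function $f_i:\mathcal X\to\mathbb R$. The nodes must solve
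$$\min_{x\in\mathcal X}\ f(x)=\sum_{i=1}^nf_i(x).\tag{1}$$
Let $x^*$ be a solution and $f^*=f(x^*)$. A point $x\in\mathcal X$ is *$\varepsilon$-optimal* if $f(x)\le f^*+\varepsilon$.

In round $k$, node $j$ chooses $u_j(k)\in[-1,1]$ and broadcasts $q_j(k)=\mathcal Q(u_j(k))$. Node $i$ receives only
$$y_i(k)=\sum_{j=1}^na_{ij}(k)q_j(k)+w_i(k).\tag{2}$$
The matrix $A(k)=[a_{ij}(k)]$ is unknown to the nodes. It may depend on everything that happened before $q(k)$ is drawn.

**Assumption 1.** Each $A(k)$ is doubly stochastic. There is a *mixing time* $t\ge1$ with the following property. For every $\beta\in(0,1/2]$, any product of $\lceil t/\beta\rceil$ consecutive matrices $(1-\beta)I+\beta A(k)$ at least halves $\max_iv_i-\min_iv_i$, for every $v\in\mathbb R^n$.

For example, suppose that every $A(k)$ has spectral gap at least $\gamma$, meaning $\|A(k)-\frac1n\mathbf 1\mathbf 1^T\|_2\le1-\gamma$. Then $t=\gamma^{-1}\ln(2n)$ works, because the product shrinks $\|v-\bar v\mathbf 1\|$ by a factor of at least $2n$.

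**Assumption 2.** Given the past, $A(k)$ and $q(k)$, the $w_i(k)$ are independent and satisfy $\mathbb Ee^{\lambda w_i(k)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Here $\sigma\ge1$.

Two examples will be used in the lower bounds.

- In the *Gaussian channel*, $w_i(k)\sim N(0,\sigma^2)$.
- In the *single-bit channel*, $\sigma\ge2$. Node $i$ hears one unidentified node $j$, drawn with probability $a_{ij}(k)$. The bit is flipped with probability $(1-1/\sigma)/2$ and multiplied by $\sigma$.

All nodes run the same program and have no identifiers. They know $n,t,\sigma,\mathcal X$ and the constants of the function class. They share the round counter and a stream of public coins, each revealed when it is drawn. We count rounds only. Throughout, $\tau=\sigma^2t^2$.

## 3 Distributed Methods Under Noisy Random Quantization

The method has four layers. The first is the consensus part of the update in [1], with a constant stepsize.

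> **Algorithm 1: Mix$(s;m)$**, for $m\ge2$.
> 1. Set $\beta=1/(\sigma^2tm)$ and $x_i=\mathcal P_{[-1/2,1/2]}[s_i]$.
> 2. For $10\lceil t/\beta\rceil$ rounds, broadcast $\mathcal Q(\mathcal P_{[-1,1]}[x_i])$ and set $x_i\leftarrow(1-\beta)x_i+\beta y_i$.
> 3. Return $x_i$.

The second layer extracts the digits of an average, in such a way that all nodes obtain the same digits. Let $\mathrm{Round}(z)_i=\lfloor10z_i+U\rfloor/10$, where $U$ is a fresh public uniform variable on $[1/4,3/4]$.

> **Algorithm 2: Average$(s;\eta,p)$.** The parameters $J,h,m,m_*$ are fixed in Appendix A.1.
> 1. For $j=0,\dots,J-1$:
>    - Set $z=\mathrm{Mix}(s;m_*+2^{-j}m)$ and $v=\mathrm{Round}(z)$.
>    - Repeat $v\leftarrow\mathrm{Round}(\mathrm{Mix}(v;m_*))$ a total of $h$ times.
>    - Record $c_{i,j}=v_i$ and set $s_i\leftarrow4(z_i-v_i)$.
> 2. Return $\sum_j4^{-j}c_{i,j}$.

The third layer locates a sum $z=\sum_iz_i$ of arbitrary vectors in a finite ordered set $Z$ of candidates.

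> **Algorithm 3: Sum$(z_1,\dots,z_n;Z,p)$.**
> 1. Perform $\lceil8\ln((|Z|+1)/p)\rceil$ probes. In each, draw a public standard Gaussian vector $\omega$ and run Average on $s_i=\{\omega^Tz_i\}-1/2$, with parameters $1/(100n)$ and $1/10$.
> 2. For a node whose result is $\hat s$, a candidate $z'$ *fits* the probe if $|n(\hat s+1/2)-\omega^Tz'|_{\mathbb Z}\le0.02$.
> 3. Return the first candidate that fits more than half of the probes, or "out" if there is none.

We call an answer *correct* if it is a candidate at distance less than $1$ from $z$, or if it is "out" and $\mathrm{dist}(z,Z)>1/200$. If $Z$ consists of integers and contains $z$, the only correct answer is $z$.

The last layer executes a *refinement scheme*. Such a scheme has states, each with a depth $j$ and a center in $\mathbb R^d$. Depending on the instance, some states are *valid*. The centers of valid states of depth $j$ lie in a convex set $\mathcal C_j$, where $\mathcal C_0\supset\mathcal C_1\supset\cdots$.

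A deterministic procedure Refine takes a state and asks $b$ adaptive queries. Each query tells node $i$ how to compute a vector $z_i$ from $f_i$, and asks for the sum relative to a fixed set $Z$. Refine then rejects or returns a state of the next depth. We require:

**(R)** If all $b$ answers are correct, then a valid state is not rejected, and any returned state is valid, even if the input was not.

> **Algorithm 4: Search$(N)$**, from a valid state of depth $j_0$, with $N$ a positive multiple of $4$.
> 1. *Election.* Node $i$ draws independent bits $e_{i1},\dots,e_{iN}$ of mean $1/n$. Run Sum on $\sum_le_{il}(n+1)^{l-1}$ with $p=e^{-N}$. The candidates are the integers with $N$ digits in base $n+1$ (leading zeros allowed) and digit sum at most $3N$. The node that contributed the first digit equal to $1$ is the leader.
> 2. *Walk.* Keep a stack that starts with the initial state at height $0$. In each of $N$ steps, apply Refine to the top state. Push the returned state, or pop on rejection unless the height is $0$. The stack is determined by the answers that the leader obtains. Each query occupies one *slot*, consisting of two calls to Sum:
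>    - Every node derives the query from its current guess of the leader's answer list. The leader appends the result of Sum to that list.
>    - The leader inputs the next symbol of a tree code for its list (Lemma 5), and the others input $0$. Each node then guesses the list whose codeword is nearest, in Hamming distance, to the symbols it has received.
> 3. *Output.* The leader sends its whole list by Sum with $p=e^{-N}$. Take the centers at heights $N/4+1,\dots,3N/4$. Intersect the convex hulls of all subfamilies that omit $B=\lfloor N/(16(d+1))\rfloor$ of them, and return the point of least norm.

A node that meets an undefined instruction uses a default value and keeps to the schedule.

### 3.1 The Role of the Fractional Part

Mixing never removes the noise that enters the network mean. For this reason Average needs about $\tau/(n\eta^2)$ rounds to reach accuracy $\eta$, which gives only a polynomial rate.

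After $O(n\tau)$ rounds, however, the error in the *sum* is a small constant, so the sum is known modulo one. Since $\sum_i\{\omega^Tz_i\}\equiv\omega^Tz\pmod1$, the nodes can magnify their inputs arbitrarily and still send bounded signals. The cost of a query then depends only on the number of candidates. Property (R) lets the nodes recover from wrong answers, so later queries need not be made more reliable than earlier ones.

## 4 Convergence Results

Assumptions 1 and 2 are in force throughout this section.

### 4.1 Preliminaries

The first four lemmas are proved in the appendix.

**Lemma 1.** Let $s_i\in[-1/2,1/2]$, $\eta\in(0,1]$ and $p\in(0,1/2]$. Average takes
$$O\Big(\tau\Big[\frac{\ln(1/p)}{n\eta^2}+\ln^3\frac n{\eta p}\Big]\Big)$$
rounds. Given the past, with probability at least $1-p$, all nodes return the same number, and it is within $\eta$ of $\bar s$.

**Lemma 2.** Sum takes $O(n\tau\ln((|Z|+1)/p))$ rounds. Given the past, with probability at least $1-p$, every node obtains a correct answer.

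**Lemma 3.** For a scheme satisfying (R), Search$(N)$ takes $O(Nb(\ln|Z|+d+\ln b)\,n\tau)$ rounds. With probability at least $1-5e^{-N/3}$, all nodes return the same point of $\mathcal C_{j_0+N/4}$.

We now describe a scheme for problem (1). Normalize so that $L=D=1$ and $0\in\mathcal X$. Extend $f_i$ to $\mathbb R^d$ by $\min_{y\in\mathcal X}(f_i(y)+2\|x-y\|)$. The extension is convex and $2$-Lipschitz. Put $F=f/n$ and $F^*=f^*/n$. Since $\|y-\mathcal P_{\mathcal X}[x]\|\le\|y-x\|$ for $y\in\mathcal X$,
$$F(x)\ge F(\mathcal P_{\mathcal X}[x])+\mathrm{dist}(x,\mathcal X).\tag{3}$$
Set
$$\rho=(d+1)^2,\qquad\Gamma=4\rho^2,\qquad\delta_j=4\cdot2^{-j},\qquad\mathcal C_j=\{F\le F^*+\delta_j\}.$$
A state is a pair $(\mathcal E,j)$, where $\mathcal E=x_0+T\mathbb B$ is an ellipsoid with center $x_0$. It is valid if
$$\mathcal E\subset\mathcal C_j\subset3\rho\,\mathcal E.$$
Lipschitz continuity and (3) give $\mathbb B\subset\mathcal C_0\subset5\mathbb B$, so $(\mathbb B,0)$ is valid.

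**Lemma 4.** These states admit a procedure Refine satisfying (R). Its queries have the form
$$z_i=\frac{f_i(x_0+Tv)-f_i(x_0)}{n\zeta\delta_j},\qquad v\in[-\Gamma,\Gamma]^d.$$
The quantities $b$, $Z$ and $\zeta\in(0,1)$ depend only on $d$, and $b$, $\ln|Z|$ and $\ln(1/\zeta)$ are at most polynomial in $d$.

We also use two published results.

**Lemma 5 ([18]).** For every alphabet of size $a$ and every finite depth, there is a tree code with $O(a^2)$ output symbols. That is, the $l$-th output symbol depends only on the first $l$ input symbols. If two inputs first differ at position $l'$, then for every $l\ge l'$ their codewords differ in at least half of the positions in $[l',l]$.

**Lemma 6 ([20], Sections 4.2–4.4 and 4.6).** Let $K\subset\mathbb R^r$ be a convex body with a given inner ball and a given outer ball, both rational. Suppose that an oracle, given a rational point and a rational tolerance, correctly asserts either that the point is outside $K$ or that it is within the tolerance of $K$. Then deterministic algorithms find:

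- a rational point of $K$ whose last coordinate is within $1/8$ of the minimum over $K$;
- an ellipsoid $E$ with $E\subset K\subset(r+1)^2E$.

Their running times, and hence the number and bit length of their oracle calls, are polynomial in $r$ and the bit length of the data.

### 4.2 Convergence Results of Convex Functions

Our first result is a linear rate that holds at all times.

**Theorem 1.** There are a polynomial $P$ and an algorithm whose estimates $x_i(k)\in\mathcal X$ satisfy, for every instance of (1) and all $k\ge0$,
$$\mathbb E\Big[\max_if(x_i(k))\Big]-f^*\le9nLD\,\exp\Big(-\frac k{P(d)\,n\tau}\Big).$$
Moreover, almost surely, $\limsup_k\frac1k\ln(f(x_i(k))-f^*)\le-1/(P(d)n\tau)$ for every $i$.

*Proof sketch.* By Lemmas 3 and 4, each halving of the error costs $\mathrm{poly}(d)\,n\tau$ rounds. We restart Search with doubling values of $N$.

The next bound also covers moderate accuracies, where Average is cheaper than Sum.

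**Theorem 2.** Let $\varepsilon>0$ and $R_\varepsilon=L^2D^2/\varepsilon^2$. There is an algorithm that uses at most
$$C_d\,\tau\big[n\ln(1+R_\varepsilon)+\ln^4n\big]\tag{4}$$
rounds, after which all nodes hold the same $\varepsilon$-optimal point with probability at least $9/10$.

*Proof sketch.* We answer the early queries by Average. Their costs grow geometrically, and we switch to Search when the cost reaches order $n\tau$.

### 4.3 Convergence Results of Strongly Convex Functions

**Theorem 3.** Suppose that every $f_i$ is $\mu$-strongly convex.

(a) Theorem 2 holds with $R_\varepsilon=L^2/(n\mu\varepsilon)$.

(b) Suppose that the $f_i$ are $\mu$-strongly convex with $M$-Lipschitz gradients on all of $\mathbb R^d$, and that the unconstrained minimizer of $f$ lies in $\mathcal X$. Put $\kappa=M/\mu$. Then there is an algorithm such that, for all $k\ge0$,
$$\mathbb E\max_i\|x_i(k)-x^*\|\le6D\exp\Big(-\frac{ck}{\kappa\ln^2(2\kappa)\,d\,n\tau}\Big).$$

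*Proof sketch.* In (a), the sublevel sets shrink, which reduces the range of the inputs to Average. In (b), Refine is a short run of gradient descent.

### 4.4 Lower Bounds

We treat two classes. In the convex class, $\mathcal X$ is a ball of diameter $D$ and $R_\varepsilon=L^2D^2/\varepsilon^2$. In the strongly convex class, $\mathcal X$ is a ball of diameter $L/\mu$ and $R_\varepsilon=L^2/(n\mu\varepsilon)$.

An algorithm *succeeds* if, on every instance of the class, each node outputs an $\varepsilon$-optimal point with probability at least $9/10$. It may use identifiers and transmit arbitrary reals in $[-1,1]$.

**Theorem 4.** Let $R_\varepsilon\ge2048/n^2$.

(a) Take the fixed matrix $A=(1-\frac1t)I+\frac1{tn}\mathbf 1\mathbf 1^T$, which satisfies Assumption 1, with the Gaussian or the single-bit channel. Every algorithm that succeeds in $k$ rounds has
$$k\ge c\,d\,n\tau\ln(1+R_\varepsilon).$$

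(b) Let $A_0$ be doubly stochastic with at most $\Delta$ nonzero entries per column, and let $\gamma\in(0,1]$. Take the Gaussian channel. Suppose that an algorithm succeeds in $k$ rounds for every sequence of matrices $(1-\gamma)I+\gamma\Pi_lA_0$, where the $\Pi_l$ are unknown permutation matrices. Then
$$k\ge c\,d\,\frac{n\sigma^2}{\Delta^2\gamma^2}\ln(1+R_\varepsilon).$$

In the strongly convex class, both bounds hold already for quadratics with $\kappa=1$.

*Proof sketch.* In (a), a set of $s$ nodes can convey only $O(s^2/(n\tau))$ nats per round to the others. We place the information about $x^*$ in the smallest set that matters at accuracy $\varepsilon$.

**Corollary.** Fix $d$, and let $R_\varepsilon\ge C\ln^4n/n$. For either class, the optimal number of rounds, in the worst case over the channels allowed by Assumptions 1 and 2, is
$$\Theta\big(n\sigma^2t^2\ln(1+R_\varepsilon)\big).$$

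Indeed, in this range Theorem 4(a) applies and the first term of (4) dominates. By Markov's inequality, Theorem 4(a) also shows that the exponent in Theorem 3(b) is optimal for bounded $\kappa$, in every dimension.

**Remark.** The factor $n$ is not caused by the small weights in part (a). In part (b), take $A_0$ to be the walk on a bounded-degree expander. The networks then have bounded degree and $t=O(\gamma^{-1}\ln n)$. So on this family, for fixed $d$ and in the range of the Corollary, (4) is tight up to a factor $\ln^2n$.

## 5 Proofs of Main Results

### 5.1 Proof of Theorem 1

Run Search from $(\mathbb B,0)$ with $N=4,8,16,\dots$ in succession. A node's estimate is the projection onto $\mathcal X$ of its latest output, and is $0$ before the first output.

The normalized gap $F-F^*$ never exceeds $1$ on $\mathcal X$. By Lemmas 3 and 4 and by (3), after the run with parameter $N$ the expected largest gap is at most
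$$4\cdot2^{-N/4}+5e^{-N/3}\le9\cdot2^{-N/4}.$$
That run takes at most $P_0(d)Nn\tau$ rounds, for a polynomial $P_0$. Hence the last run completed by round $k$ has $N>k/(4P_0(d)n\tau)$. If no run has been completed, then $k<4P_0(d)n\tau$ and the claimed bound exceeds the trivial one. This proves the first claim with $P=16P_0/\ln2$.

The second claim follows from Markov's inequality and the Borel–Cantelli lemma. ∎

### 5.2 Proof of Theorems 2 and 3(a)

We keep the normalization $L=D=1$. By (3), $\mathcal C_j$ has diameter at most $D_j:=9$.

In the strongly convex case, the midpoint inequality along a diameter of $\mathcal X$ gives $\mu\le4$. By (3), $\mathcal C_j$ then has diameter at most $2\delta_j+2\sqrt{2\delta_j/\mu}$. In this case we take $D_j:=11\sqrt{\delta_j/\mu}$ instead.

Put $g_j=(D_j/(n\delta_j))^2$. In both cases,
$$g_0\ge n^{-2},\qquad g_{j+1}\ge2g_j,\qquad\text{and}\qquad\delta_j>\varepsilon/n\ \Longrightarrow\ g_j\le121R_\varepsilon.$$
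Let $J$ be the first index with $\delta_J\le\varepsilon/n$ or $g_J\ge1$. Then $J=O(\ln n)$.

*First phase.* Apply Refine at depths $j=0,\dots,J-1$, without backtracking. At a valid state, each queried difference $f_i(x_0+Tv)-f_i(x_0)$ is at most $2\Gamma\sqrt d\,D_j$ in absolute value. Divide it by $4\Gamma\sqrt d\,D_j$ and run Average with
$$\eta_j=\frac{\zeta\delta_j}{16\Gamma\sqrt d\,D_j},\qquad p_j=\frac{2^{j-J}}{20b}.$$
This gives a common estimate within $1/4$ of $\sum_iz_i$. The nodes answer with the first candidate within $1/2$ of the estimate, or with "out" if there is none. That answer is correct. By (R), with probability at least $19/20$ all nodes reach the same valid state of depth $J$.

For $j<J$ we have $1/(n\eta_j^2)=C_d\,ng_j$ and $g_j\le2^{j+1-J}\min\{1,121R_\varepsilon\}$. Also $\ln(n/(\eta_jp_j))\le C_d\ln n$. By Lemma 1, the phase takes at most
$$C_d\tau\sum_{j<J}\big[ng_j(J-j)+\ln^3n\big]\le C_d\tau\big[n\min\{1,R_\varepsilon\}+\ln^4n\big]$$
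rounds. If $\delta_J\le\varepsilon/n$, the nodes output the projected center and stop.

*Second phase.* Otherwise $g_J\ge1$, and so $R_\varepsilon\ge1/121$. Moreover $n\delta_J/\varepsilon$ is at most $9\sqrt{R_\varepsilon}$ in the convex case and at most $121R_\varepsilon$ in the strongly convex case.

Run Search from the current state with $N=O(\ln(1+R_\varepsilon))$, chosen so that $\delta_J2^{-N/4}\le\varepsilon/n$ and $5e^{-N/3}\le1/20$. Project the result onto $\mathcal X$. Lemma 3 now gives (4). ∎

### 5.3 Proof of Theorem 3(b)

Let $r_j=2^{-j}D$ and $\mathcal C_j=x^*+r_j\mathbb B$. A state $(x_0,j)$ is valid if $x_0\in\mathcal C_j$. Any point of $\mathcal X$ gives a valid state of depth $0$.

Put $F=f/n$ and $a=\mu r_j/(8\kappa)$. The query at $x$ is $z_i=\nabla f_i(x)/(na)$. Let $Z$ be a $1/200$-net of $16\kappa^2\mathbb B$ with $\ln|Z|=O(d\ln(2\kappa))$.

Refine queries the points $x_0,\dots,x_{b-1}$, where $b-1=\lceil\kappa\ln(8\kappa)\rceil$. After the answer $\hat z_l$ at $x_l$, it sets $x_{l+1}=x_l-a\hat z_l/M$. It rejects if some answer is "out" or if $\|\hat z_{b-1}\|>3\kappa$. Otherwise it returns $(x_{b-1},j+1)$.

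We check (R), assuming correct answers. If a state is returned, then $\|\nabla F(x_{b-1})\|\le4\kappa a=\mu r_j/2$, so it is valid by strong convexity.

Now let the input be valid. An exact gradient step contracts the distance to $x^*$ by $1-1/\kappa$, and the error adds at most $a/M$. By induction,
$$\|x_l-x^*\|\le(1-1/\kappa)^lr_j+r_j/(8\kappa).$$
Every queried sum therefore lies in $16\kappa^2\mathbb B$, and no answer is "out". The last point is within $r_j/(4\kappa)$ of $x^*$, so $\|\hat z_{b-1}\|\le2\kappa+1\le3\kappa$. Thus the input is not rejected.

By Lemma 3, Search$(N)$ takes $O(N\kappa\ln^2(2\kappa)\,dn\tau)$ rounds. After projection onto $\mathcal X$, its expected largest error is at most $6D\,2^{-N/4}$. Doubling $N$ as in Section 5.1 completes the proof. ∎

### 5.4 Proof of Theorem 4

*Instances.* Normalize so that $L=1$ and $\mathcal X=\frac12\mathbb B$, and hence $\mu=1$ in the strongly convex class. Let $e=\varepsilon$ in the convex class and $e=\sqrt{2n\varepsilon}$ in the strongly convex class. Then $e^{-2}\le R_\varepsilon\le2e^{-2}$, and so $e\le n/32$.

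Fix a set $S$ of $s=\lceil16e\rceil\le n-1$ nodes. For $\theta\in\mathcal X$, take respectively
$$f_i(x)=\mathbf 1_{i\in S}\|x-\theta\|\qquad\text{or}\qquad f_i(x)=\tfrac12\|x\|^2-\mathbf 1_{i\in S}\,\theta^Tx.$$
In both cases an $\varepsilon$-optimal point determines $\theta$ to within $e/s$.

Let $\Theta\subset\mathcal X$ be a maximal set with pairwise distances greater than $2e/s$. Comparing volumes gives $|\Theta|\ge(s/(4e))^d\ge4^d$. Draw $\theta$ uniformly from $\Theta$.

Let $V_k$ consist of the public coins, together with the private coins and the first $k$ observations of the nodes outside $S$. These nodes identify $\theta$ with probability at least $9/10$. Fano's inequality gives
$$I(\theta;V_k)\ge0.9\ln|\Theta|-\ln2\ge\tfrac d4\ln\frac s{4e}.\tag{5}$$

We bound the information gained in each round. Given $V_{l-1}$, the signals of the nodes outside $S$ are known. The gain in round $l$ is at most the expected relative entropy between the law of the new observations given all signals and any reference law determined by $V_{l-1}$.

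*Part (a).* Assumption 1 holds because $(1-\beta/t)^{t/\beta}<1/2$. As the reference, take the law obtained by replacing the signals from $S$ by $0$. This changes the mean of each observation outside $S$ by some $a$ with $|a|\le s/(tn)$.

For the Gaussian channel, the relative entropy of one observation is $a^2/(2\sigma^2)$. For the single-bit channel, the observation is $\pm\sigma$ with mean in $[-1,1]$, and the $\chi^2$ bound gives at most $a^2/(\sigma^2-1)$. Both are at most $2a^2/\sigma^2$. Summing over nodes and rounds,
$$I(\theta;V_k)\le\frac{2ks^2}{n\tau}.$$
Together with (5), this gives $k\ge\frac{dn\tau}{8s^2}\ln\frac s{4e}$.

If $e\ge1/16$, then $s\le32e$, so $k\ge c\,dn\tau/e^2$. If $e<1/16$, then $s=1$, so $k\ge c\,dn\tau\ln(1/(4e))$. Each case implies the claim.

*Part (b).* Draw the $\Pi_l$ independently and uniformly. Subtract each node's own term from its observation and divide by $\sigma$. Revealing all $n$ resulting values can only increase the information.

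These values are a random shuffle of independent variables $N(a_j,1)$ with $|a_j|\le\alpha:=\gamma/\sigma\le1$. Only $r\le\Delta s$ of the means depend on the signals from $S$. Call these variables the *targets*.

Let $\phi$ be the standard normal density, and define the density $\psi(y)=\phi(|y|+\alpha)/\pi_0$, where the normalizing constant satisfies $\pi_0\ge0.3$. Then
$$\phi(y-a_j)\ge\pi_0\psi(y),\qquad\Big|\ln\frac{\phi(y-a_j)}{\psi(y)}\Big|\le C\alpha(1+|y|).$$
The second bound gives $\chi^2(N(a_j,1)\,\|\,\psi)\le\chi:=C\alpha^2$. By the first, each non-target can be generated from $\psi$ with probability $\pi_0$ and from a residual law otherwise.

Reveal the positions and values of the residual samples, whose law does not depend on the signals from $S$. The targets then occupy random places among the remaining $H=r+\mathrm{Bin}(n-r,\pi_0)$ positions, and the other entries have law $\psi$.

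Use $\psi^{\otimes H}$ as the reference. Let $O$ be the number of positions shared by two independent placements of the targets. By the Cauchy–Schwarz inequality, the likelihood ratio has second moment at most
$$\mathbb E(1+\chi)^O\le(1+\chi r/H)^r.$$
The last step holds because any $l$ given positions are all occupied with probability at most $(r/H)^l$.

The relative entropy is therefore at most $\chi r^2/H$, and $\mathbb E[1/H]\le C/n$. So each round yields at most $C\Delta^2s^2\gamma^2/(n\sigma^2)$ nats, and we conclude as in (a). ∎

## 6 Concluding Remarks

The noisy neighborhood averages used by two-time-scale methods are enough for linear convergence on all convex Lipschitz problems. In fixed dimension and in the worst case, linear convergence begins after order $n\sigma^2t^2$ rounds, and no algorithm can make it begin sooner.

Our method establishes what the channel allows and is not tuned for practice. Its constants are large, and it needs far more local computation than a subgradient step. We have not determined the sharp dependence on $d$ for nonsmooth problems, nor the optimal behavior during the first $O(\tau\ln^4n)$ rounds. We also leave open whether public coins and exact knowledge of $n$ can be dispensed with.

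## References

[1] T. T. Doan, S. T. Maguluri, J. Romberg. Distributed stochastic approximation for solving network optimization problems under random quantization. arXiv:1810.11568.

[2] R. Rajagopal, M. J. Wainwright. Network-based consensus averaging with general noisy channels. arXiv:0805.0438.

[3] K. Srivastava, A. Nedić. Distributed asynchronous constrained stochastic optimization. *IEEE J. Sel. Top. Signal Process.*, 2011.

[4] R. Saha, S. Rini, M. Rao, A. Goldsmith. Decentralized optimization over noisy, rate-constrained networks: Achieving consensus by communicating differences. arXiv:2010.11292.

[5] Z. Chen, N. Michelusi, T. Charalambous, K. Huang. Distributed consensus, optimization, and learning under communication constraints. arXiv:2611.06524.

[6] M. M. Vasconcelos, T. T. Doan, U. Mitra. Improved convergence rate for a distributed two-time-scale gradient method under random quantization. *IEEE CDC*, 2021.

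[7] H. Reisizadeh, B. Touri, S. Mohajer. Distributed optimization over time-varying graphs with imperfect sharing of information. *IEEE Trans. Autom. Control*, 2023.

[8] T. Li, M. Fu, L. Xie, J.-F. Zhang. Distributed consensus with limited communication data rate. *IEEE Trans. Autom. Control*, 2011.

[9] T. T. Doan, S. T. Maguluri, J. Romberg. Fast convergence rates of distributed subgradient methods with adaptive quantization. arXiv:1810.13245.

[10] S. Rajagopalan, L. J. Schulman. A coding theorem for distributed computation. *STOC*, 1994.

[11] R. Carli, G. Como, P. Frasca, F. Garin. Distributed averaging on digital erasure networks. *Automatica*, 2011.

[12] R. T. Sukhavasi, B. Hassibi. Tree codes improve convergence rate of consensus over erasure channels. *IEEE CDC*, 2012.

[13] T. Blanc, G. A. Di Luna, G. Viglietta. Computing in anonymous dynamic networks with one-bit communications. arXiv:2607.08358.

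[14] L. Boczkowski, E. Natale, O. Feinerman, A. Korman. Limits on reliable information flows through stochastic populations. *PLoS Comput. Biol.*, 2018.

[15] A. Clementi, L. Gualà, E. Natale, F. Pasquale, G. Scornavacca, L. Trevisan. Consensus vs broadcast, with and without noise. *ITCS*, 2020.

[16] M. O. Rabin. Randomized Byzantine generals. *FOCS*, 1983.

[17] B. Nazer, M. Gastpar. Computation over multiple-access channels. *IEEE Trans. Inf. Theory*, 2007.

[18] L. J. Schulman. Coding for interactive communication. *IEEE Trans. Inf. Theory*, 1996.

[19] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

[20] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[21] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.

## A Proofs of Results in Section 4.1

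We say that $\xi$ has *variance proxy* $v$ if, given the past, $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2v/2}$ for all real $\lambda$.

### A.1 Proof of Lemma 1

*One call to Mix.* The call lasts $K\le20\tau m$ rounds, so $K\beta^2\sigma^2\le20/m$.

Let $\nu(k)=y(k)-A(k)u(k)$. By Hoeffding's lemma and Assumption 2, each $\nu_i(k)$ has variance proxy $1+\sigma^2\le2\sigma^2$. Since the columns of $A(k)$ sum to one, $\bar\nu(k)$ has variance proxy $2\sigma^2/n$.

Put $G(k)=(1-\beta)I+\beta A(k)$, and define
$$e(0)=0,\qquad e(k+1)=G(k)e(k)+\beta\nu(k).$$
Then $\xi:=\bar e(K)$ has variance proxy $40/(nm)$.

By Jensen's inequality, a doubly stochastic matrix cannot increase $\sum_i\cosh(\lambda e_i)$. Hence $\exp(-k\lambda^2\beta^2\sigma^2)\sum_i\cosh(\lambda e_i(k))$ is a nonnegative supermartingale. Its maximal inequality, with $\lambda=am/40$, gives
$$\mathbb P\Big(\max_{i,\,k\le K}|e_i(k)|\ge a\Big)\le2n\exp(-a^2m/80).$$

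Call the execution *good* if this maximum is below $10^{-3}$. For inputs in $[-1/2,1/2]$, induction shows that in a good execution no signal is clipped and
$$x(k)=G(k-1)\cdots G(0)s+e(k).$$
At time $K$ the first term has mean $\bar s$ and, by Assumption 1, spread at most $2^{-10}$. So the output $z$ of a good execution satisfies
$$\max_i|z_i-\bar s|\le1/400,\qquad\bar z=\bar s+\xi.\tag{6}$$

*Agreement.* Fix a stage of Average in which all executions are good. Let $[g,g+0.1]\subset[-1/2,1/2]$ be a cell of the grid $\frac1{10}\mathbb Z$ that contains the mean of the stage's inputs.

By (6) and $U\in[1/4,3/4]$, if the input to Mix has its mean in this cell, then every rounded output is $g$ or $g+0.1$. This property therefore persists throughout the stage.

The rounded outputs all agree unless ten times that mean, plus $U$, is within $1/40$ of an integer. This event has conditional probability at most $1/10$. Once the nodes agree, (6) shows that they keep the same value. Thus the probability that all executions of the stage are good but it ends in disagreement is at most $10^{-h}$.

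*Recursion.* Choose
$$J=\lceil\log_4(1/\eta)\rceil+1,\qquad h=\lceil\log_{10}(3J/p)\rceil,$$
$$m_*=C\ln\frac{6nJ(h+1)}p,\qquad m=\frac{368\ln(6/p)}{n\eta^2}.$$
With probability at least $1-2p/3$, all executions are good and every stage $j$ yields a common digit $c_j$. Let $s^{(j)}$ be the input to stage $j$. On this event $|s_i^{(j+1)}|\le4(0.1+1/400)<1/2$, so the inputs stay in range. Also $\bar s^{(j+1)}=4(\bar s^{(j)}+\xi_j-c_j)$, where $\xi_j$ comes from the first call of stage $j$. Therefore
$$\sum_{j<J}4^{-j}c_j-\bar s=\sum_{j<J}4^{-j}\xi_j-4^{-J}\bar s^{(J)}.$$

The last term is at most $\eta/2$ in absolute value. The sum on the right has variance proxy
$$\sum_j16^{-j}\cdot\frac{40\cdot2^j}{nm}\le\frac{46}{nm},$$
so it exceeds $\eta/2$ in absolute value with probability at most $p/3$.

The number of rounds is at most $20\tau(2m+J(h+1)m_*)$, which gives the stated bound. ∎

### A.2 Proof of Lemma 2

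By Lemma 1, a probe takes $O(n\tau)$ rounds. With conditional probability at least $0.9$, all nodes obtain a value $n(\hat s+1/2)$ within $0.01$ of $\omega^Tz$ modulo one.

Let $\|z'-z\|\ge1$. Modulo one, $\omega^T(z-z')$ has density at most $1+2\sum_{l\ge1}e^{-2\pi^2l^2}<1.01$. If Average succeeds, then $z'$ can fit only when $|\omega^T(z-z')|_{\mathbb Z}\le0.03$. So $z'$ fits at some node with conditional probability at most $0.1+0.07<1/4$.

Now let $\|z'-z\|\le1/200$. Then $z'$ fits at every node unless Average fails or $|\omega^T(z-z')|>0.01$. This has conditional probability at most $0.1+0.05<1/4$.

By the Azuma–Hoeffding inequality, any one of these exceptional events occurs in at least half of $l$ probes with probability at most $e^{-l/8}$. Take a union bound over all distant candidates and one close candidate, if there is one. ∎

### A.3 Proof of Lemma 3

*Election.* The addition has no carries, and there are at most $\binom{4N}N\le16^N$ candidates. By the Chernoff bound, the digit sum exceeds $3N$ with probability at most $e^{-N}$. The digits are independent, and each equals $1$ with probability at least $1/e$. So, except with probability $3e^{-N/3}$, there is exactly one leader. This takes $O(Nn\tau)$ rounds.

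*Wrong answers.* Let $\lambda=160(d+1)$, and use $p=e^{-\lambda}/(2b)$ in both calls of each slot. A slot is *faulty* if some node obtains an incorrect answer for the inputs actually used. Let $Y$ be the number of faulty slots. By Lemma 2,
$$\mathbb Ee^{\lambda Y}\le(1+1/b)^{bN}\le e^N.$$
Hence $Y\le N/(80(d+1))$, except with probability $e^{-N}$.

Call slot $l$ *unsafe* if at least a quarter of the slots in some interval ending at $l$ are faulty. By Lemma 5, after any other slot every node guesses the leader's list correctly. Choosing such intervals greedily from the right covers the unsafe slots by disjoint intervals, so there are at most $4Y$ unsafe slots.

The leader's answer in slot $l$ is correct for the intended query unless $l$ is faulty or $l-1$ is unsafe. So at most $5Y$ steps contain a wrong answer, and $5Y\le B$. Call these steps *bad* and the others *good*.

*Progress.* By (R), a good step pushes only valid states and pops only invalid ones. Every invalid state was therefore pushed in a bad step, and at most $B$ good steps are pops. In total there are at least $N-2B$ pushes and at most $2B$ pops. The final height is at least $N-4B\ge3N/4$, and at most $B$ states on the stack are invalid.

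*Output.* Since $(d+1)B<N/2$, any $d+1$ of the convex hulls in step 3 share a center. By Helly's theorem, all of them have a common point. One of these hulls is spanned by valid centers only, so it lies in $\mathcal C_{j_0+N/4}$.

The last call has $(|Z|+1)^{bN}$ candidates and fails with probability at most $e^{-N}$. Adding the failure probabilities, and the costs given by Lemma 2, proves the lemma. ∎

### A.4 Proof of Lemma 4

Put
$$\varphi(v)=\frac{F(x_0+Tv)-F(x_0)}{\delta_j},\qquad\mathcal H=[-\Gamma,\Gamma]^d,\qquad W=3d\Gamma.$$
Let $Z$ be a grid of spacing $1/200$ covering $[-W/\zeta,W/\zeta]$. A correct answer either gives $\varphi(v)$ to within $\zeta$ or shows that $|\varphi(v)|>W$. Refine has three steps, which we analyze for correct answers.

*Step 1.* Query the $2d$ signed coordinate vectors. Reject if an answer is "out" or gives an estimate above $2$.

If the state passes, then $\varphi\le3$ on the unit $\ell_1$ ball, which contains $\frac1d\mathbb B$. Convexity and $\varphi(0)=0$ give $\varphi(v)\ge-3\|v\|_1$. Hence $\varphi\ge-W$ on $\mathcal H$, and from now on "out" means $\varphi(v)>W$.

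*Step 2.* The body
$$K_1=\{(v,a):v\in\mathcal H,\ \varphi(v)\le a\le5\}$$
contains the ball of radius $1/d$ about $(0,4)$. Use Lemma 6 to find $(v_0,\ell)\in K_1$ with $\ell\le\min_{\mathcal H}\varphi+1/8$.

*Step 3.* Let $\lambda=1/(8W)$. By convexity, the body
$$K_2=\{v\in\mathcal H:\varphi(v)\le\ell+1/4\}$$
contains $(1-\lambda)v_0+\frac\lambda d\mathbb B$. Use Lemma 6 to find an ellipsoid $E$ with $E\subset K_2\subset\rho E$. Reject unless $\rho E$ lies in the interior of $\mathcal H$. Otherwise return $(x_0+TE,\,j+1)$.

*The oracles.* Each body is cut out of a known box by a convex constraint $g\le0$. The box has diameter $\mathrm{poly}(d)$ and contains a known point with $g\le-1/4$, namely $(0,4)$ or $v_0$.

At a point of the box, one query shows either that $g>0$ or that $g\le2\zeta$. In the second case, moving a fraction $8\zeta$ of the way to the known point reaches the body. This implements the oracle of Lemma 6 with tolerance $\mathrm{poly}(d)\,\zeta$.

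All data passed to Lemma 6 have $\mathrm{poly}(d)$ bits, independently of $\zeta$. So $b=\mathrm{poly}(d)$ queries and $\zeta=2^{-\mathrm{poly}(d)}$ suffice. Shorter runs are padded with dummy queries. If wrong answers make a run exceed its time bound or return a degenerate ellipsoid, it rejects.

*A returned state is valid.* The convex set $\{\varphi\le\ell+1/4\}$ meets $\mathcal H$ in the nonempty set $K_2$, which avoids the boundary of $\mathcal H$. It therefore equals $K_2$. So $K_2$ contains a global minimizer $v^*$, and $\varphi(v^*)\le\ell\le\varphi(v^*)+1/8$. It follows that $E\subset\{\varphi\le\varphi(v^*)+1/2\}$.

Conversely, if $\varphi(v)\le\varphi(v^*)+1/2$, then $(v+v^*)/2\in K_2$. Hence $v\in\{2a-a':a,a'\in K_2\}\subset3\rho E$. These two inclusions are validity at depth $j+1$.

*A valid state is not rejected.* Validity gives $|\varphi|\le1$ on $\mathbb B$, so Step 1 passes. It also gives $\{\varphi\le\min\varphi+1\}\subset3\rho\mathbb B\subset\mathcal H$. Thus $E\subset K_2\subset3\rho\mathbb B$.

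Let $a$ be the center of $E$ and $a\pm v\in E$. The identity
$$a+\rho v=\tfrac{\rho+1}2(a+v)-\tfrac{\rho-1}2(a-v)$$
shows that $\rho E\subset3\rho^2\mathbb B$, which lies in the interior of $\mathcal H$. So Step 3 does not reject, and (R) holds. ∎
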